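# A Short Proof of the Klatte–Kummer Kantorovich-Type Statement for Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider generalized equations $0\in f(x)+M(x)$ in Banach spaces, where $M$ is closed and $f=h\circ\gamma$ with $h\in C^1$ and $\gamma$ locally Lipschitz. Klatte and Kummer proved that every modified Newton sequence with nearly shortest steps converges to a solution, provided that $f+M$ is pseudo-regular (metrically regular) at the initial point, $Dh\circ\gamma$ varies little near this point and the initial residual is small. Their proof relies on a perturbation theorem for pseudo-regularity and a theorem on successive approximation. We give a self-contained proof with the same constants which needs neither. One elementary estimate, used twice, yields both the existence and the convergence of the iterates. The argument removes some of the original smallness conditions and covers the proper Newton method, too. As a supplement, we shorten the proofs of the same authors' local results on generalized Newton maps.

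**Keywords** Generalized Newton method · generalized equation · Kantorovich-type statement · metric regularity · selection rule · Newton map

**Mathematics Subject Classification (2020)** 49J53 · 65J15 · 90C31

## 1 Introduction

When Newton's method is applied to a generalized equation

$$0\in\Gamma(x):=f(x)+M(x),\qquad f:X\to Y,\quad M:X\rightrightarrows Y, \tag{1.1}$$

and $\Gamma$ is only pseudo-regular, the auxiliary problems may have many solutions. Kantorovich-type statements in this setting, cf. [2,5], therefore mostly assert that *some* Newton sequence converges. To reach *all* generated sequences one needs a selection rule, such as the shortest steps of Robinson [16] or the nearly shortest steps of Rashid et al. [15]. Klatte and Kummer [10, Prop. 8] obtained a result of this kind for nonsmooth composed functions $f$ and arbitrary closed $M$. We regard it as the main result of [10] and recall it as Thm. 1 below.

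The proof in [10] has two stages. First, pseudo-regularity is transferred from $\Gamma$ to its partial linearization, with a new rank and new neighborhoods, by a quantitative perturbation theorem [11, proof of Thm. 2.4]. Then the method is identified with the approximation process of [9, Thm. 4.2]. Neither of the two imported theorems is proved in [10]. Perturbation theorems like [7, Thm. 5G.3] also support the related convergence results in [1,3,12]. We are not aware of a second proof of Thm. 1.

Our proof never establishes regularity of a linearization. It works on $\operatorname{gph}\Gamma$ and keeps track of one inequality between a point and a residual norm. Lemma 2 shows that short steps preserve this inequality. It applies equally to the Newton steps and to the corrections which solve a single auxiliary problem, so one ball and one constant serve for everything.

The ingredients are classical. The corrections are those of Lyusternik [13] and Graves [8]; see [4,6] for metric and multivalued versions. The inequality describes nested balls, as is familiar from majorant arguments and nondiscrete induction [14]. Deducing convergence from a step bound and decreasing residuals is standard as well; a recent formulation is [17, Lemma 3.1]. The selection rule and the reformulation (2.5) come from [10]. Our contribution is the arrangement which makes both imported theorems unnecessary.

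Section 2 contains the statement and a mean-value estimate. The proof is given in section 3, and section 4 applies it to the proper Newton method. Section 5 is independent of the rest and concerns the local results [10, Props. 4–7].

## 2 Pre-Requisites

### 2.1 The method and the statement

Let $X,Y,Z$ be Banach spaces, with closed unit balls all denoted by $B$. We write $\operatorname{Lip}(g,\Omega)$ for the least Lipschitz constant of $g$ on $\Omega$. A multifunction is *closed* if its graph is closed. As in [10], $\Gamma$ is *pseudo-regular* at $(x_0,y_0)\in\operatorname{gph}\Gamma$ with rank $L_0$ and neighborhoods $U\ni x_0$, $V\ni y_0$ if

$$\forall (x,y)\in(U\times V)\cap\operatorname{gph}\Gamma\quad\forall y'\in V\quad\exists x'\in\Gamma^{-1}(y'):\quad \|x'-x\|\le L_0\|y'-y\|. \tag{2.1}$$

In (1.1), let $M$ be closed and $f=h\circ\gamma$, where $h\in C^1(Z,Y)$ and $\gamma:X\to Z$ is locally Lipschitz. Since $f$ is continuous, $\Gamma$ is closed. Given $x_0$ and $y_0\in\Gamma(x_0)$, put

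$$H_0=Dh(\gamma(x_0)),\qquad g(x)=H_0\gamma(x)-f(x).$$

The *modified Newton method* takes $x_{k+1}$ from the set

$$X_{k+1}=\{x\mid 0\in f(x_k)+H_0(\gamma(x)-\gamma(x_k))+M(x)\} \tag{2.2}$$

according to the *selection rule*

$$\|x_{k+1}-x_k\|\le\operatorname{dist}(x_k,X_{k+1})+\|y_k\|,\qquad y_{k+1}:=g(x_k)-g(x_{k+1}). \tag{2.3}$$

This is exactly the rule [10, (5.16)], where a constant is added to $g$ in order to have $g(x_0)=0$.

**Theorem 1** [10, Prop. 8]. *In the above setting, let $L_0,\delta_0,\delta>0$ and $K=2L_0+1$. Assume:*

*(i) $\Gamma$ satisfies (2.1) with $U=x_0+\delta_0B$ and $V=y_0+\delta_0B$, and $L_\gamma:=\operatorname{Lip}(\gamma,U)<\infty$.*

*(ii) With $\beta:=L_\gamma\sup_{x,x'\in x_0+\delta B}\|Dh(\gamma(x))-Dh(\gamma(x'))\|$, one has*

$$\delta<\min\Big\{1,\frac{\delta_0}{12(L_0+1)}\Big\},\qquad \beta<\frac{\delta_0}{3(L_0+1)},\qquad \theta:=K\beta<\tfrac12 .$$

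*(iii) $2K\|y_0\|<\delta$.*

*Then every step of (2.2), (2.3) can be carried out, whatever the earlier choices were. Each resulting sequence converges to a zero $x^*$ of $\Gamma$ with $\|x^*-x_0\|\le2K\|y_0\|<\delta$, and*

$$\|x_{k+1}-x_k\|\le\theta\|x_k-x_{k-1}\|,\qquad \|x_k-x_0\|\le2K\|y_0\|\qquad\forall k\ge1. \tag{2.4}$$

In the notation of [10], $K=L+1$ and $y_0=f(x_0)+m_0$. Inserting the definition of $g$, one sees that (2.2) means

$$X_{k+1}=\{x\mid g(x_k)-g(x)\in\Gamma(x)\}. \tag{2.5}$$

Hence $y_k\in\Gamma(x_k)$ for all $k$. In other words, the tolerance in (2.3) is the norm of a residual of the original problem.

### 2.2 A mean-value estimate

The structure of $f$ enters only through the Lipschitz constant of $g$, cf. [10, (5.21)]. Since $\gamma$ need not map balls onto convex sets, we estimate along a curve.

**Lemma 1** *Let $C\subset X$ be convex, $\operatorname{Lip}(\gamma,C)\le L_\gamma$, and let $H:Z\to Y$ be a bounded linear operator with $\|H-Dh(\gamma(x))\|\le\omega$ on $C$. Then $\operatorname{Lip}(H\gamma-f,C)\le\omega L_\gamma$.*

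*Proof* For $x,x'\in C$ and $t\in[0,1]$, put $u(t)=\gamma(x+t(x'-x))$ and $\psi(t)=Hu(t)-h(u(t))$. Since $u$ is Lipschitz,

$$\psi(t+\tau)-\psi(t)=[H-Dh(u(t))]\,(u(t+\tau)-u(t))+o(\tau).$$

Let $c>\omega L_\gamma\|x'-x\|$. For $t<1$ and small $\tau>0$, this difference has norm at most $c\tau$. So the largest $t\in[0,1]$ with $\|\psi(t)-\psi(0)\|\le ct$ is $t=1$. Now let $c\downarrow\omega L_\gamma\|x'-x\|$. ∎

## 3 The Kantorovich-Type Statement

### 3.1 The basic estimate

Let $K>0$ and $\alpha,\beta\ge0$ satisfy $K\beta\le\frac12$, and put $\Omega=x_0+2K\alpha B$. We call a pair $(x,s)\in X\times[0,\infty)$ *admissible* if

$$\|x-x_0\|+2Ks\le2K\alpha. \tag{3.1}$$

In particular, $x\in\Omega$ and $s\le\alpha$ then hold.

**Lemma 2** *Let $g:X\to Y$ satisfy $\operatorname{Lip}(g,\Omega)\le\beta$. If $(x,s)$ is admissible and $\|x'-x\|\le Ks$, then*

$$s':=\|g(x')-g(x)\|\le\beta\|x'-x\|\le\tfrac12s,$$

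*and $(x',s')$ is admissible.*

*Proof* We have $\|x'-x_0\|+Ks\le\|x-x_0\|+2Ks\le2K\alpha$. Thus $x'\in\Omega$, which gives the estimate for $s'$. Since $2Ks'\le Ks$, the same inequality yields (3.1) for $(x',s')$. ∎

### 3.2 Existence and convergence of the iterates

It costs nothing to let $g$ depend on the current iterate. For Thm. 1, all the functions $g_p$ below coincide.

**Proposition 1** *Let $\Gamma:X\rightrightarrows Y$ be any closed multifunction, $y_0\in\Gamma(x_0)$ and $L_0>0$. Put $\alpha=\|y_0\|$, $K=2L_0+1$ and $\Omega=x_0+2K\alpha B$. Suppose that*

*(a) condition (2.1) holds for the sets $U=\Omega$ and $V=\alpha B$;*

*(b) functions $g_p:X\to Y$ $(p\in\Omega)$ are given with $\operatorname{Lip}(g_p,\Omega)\le\beta$, where $\theta:=K\beta\le\frac12$.*

*Then the method (2.5), (2.3), with $g=g_{x_k}$ in step $k$, can always be continued. Each resulting sequence satisfies (2.4) and converges to a zero $x^*$ of $\Gamma$, and*

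$$\|x^*-x_k\|\le2K\|y_k\|\qquad\forall k\ge0. \tag{3.2}$$

*Proof* Suppose that $y_k\in\Gamma(x_k)$ and that $(x_k,\|y_k\|)$ is admissible, as is the case for $k=0$. Write $g=g_{x_k}$.

*Step 1: $X_{k+1}$ contains a point $z$ with $\|z-x_k\|\le2L_0\|y_k\|$.* Start with $(z_0,w_0)=(x_k,y_k)$. Given $(z_j,w_j)\in\operatorname{gph}\Gamma$, put

$$w_{j+1}=g(x_k)-g(z_j),\qquad s_j=\|w_{j+1}-w_j\|,$$

and choose

$$z_{j+1}\in\Gamma^{-1}(w_{j+1})\quad\text{with}\quad\|z_{j+1}-z_j\|\le L_0s_j.$$

To see that this is possible, let $z_0,\dots,z_j$ be constructed. We have $w_1=0$, $s_0=\|y_k\|$ and $s_i=\|g(z_i)-g(z_{i-1})\|$ for $1\le i\le j$. Since $L_0\le K$, Lemma 2 shows successively that $(z_i,s_i)$ is admissible and $s_i\le2^{-i}\|y_k\|$. Hence

$$z_j\in\Omega,\qquad\|w_0\|\le\alpha,\qquad\|w_{i+1}\|\le s_1+\dots+s_i\le\alpha\quad(0\le i\le j),$$

and (a) supplies $z_{j+1}$.

The step lengths sum to at most $2L_0\|y_k\|$. So $z_j$ converges to some $z\in\Omega$ with $\|z-x_k\|\le2L_0\|y_k\|$, and $w_j\to g(x_k)-g(z)$. As $\Gamma$ is closed, $z\in X_{k+1}$.

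*Step 2: the Newton step.* Since $X_{k+1}\ne\emptyset$, rule (2.3) can be satisfied (by $x_{k+1}=x_k$ if $y_k=0$). By Step 1, every permitted choice fulfills

$$\|x_{k+1}-x_k\|\le 2L_0\|y_k\|+\|y_k\|=K\|y_k\|. \tag{3.3}$$

We have $y_{k+1}\in\Gamma(x_{k+1})$ by (2.5). Lemma 2 now shows that $(x_{k+1},\|y_{k+1}\|)$ is admissible, which completes the induction, and that

$$\|y_{k+1}\|\le\beta\|x_{k+1}-x_k\|\le\tfrac12\|y_k\|. \tag{3.4}$$

Admissibility, (3.3) and (3.4) give (2.4). They also show that $y_k\to0$ and that $x_k$ converges to some $x^*$ satisfying (3.2). As $\Gamma$ is closed, $0\in\Gamma(x^*)$. ∎

*Proof of Theorem 1* With $\alpha=\|y_0\|$, we have $2\alpha\le2K\alpha\le\delta\le\delta_0$. Hence

$$\Omega\subset x_0+\delta B\subset x_0+\delta_0B,\qquad \alpha B\subset y_0+\delta_0B,$$

and (i) implies (a). Lemma 1, with $C=x_0+\delta B$ and $H=H_0$, gives (b) for $g_p\equiv g$. By (2.5), Prop. 1 applies to the method (2.2), (2.3) and yields all assertions. ∎

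**Remark 1** (superfluous conditions) From (ii) and (iii), only

$$2K\|y_0\|\le\delta\le\delta_0\qquad\text{and}\qquad K\beta\le\tfrac12 \tag{3.5}$$

were needed to apply Prop. 1. The bounds $\delta<1$, $\delta<\delta_0/(12(L_0+1))$ and $\beta<\delta_0/(3(L_0+1))$ come from the perturbation argument in [10] and disappear with it.

**Remark 2** (the limit in Step 1) Some existence argument like Step 1 must be part of any proof. Let $X=Y=Z$, $\gamma=\mathrm{id}$, $x_0=0$, $f(0)=0$, $Df(0)=0$ and $M(x)=\{x-f(x)-b\}$. Then $\Gamma(x)=\{x-b\}$, and Thm. 1 applies for small $\|b\|$. Here $X_1\ne\emptyset$ says that $x-f(x)=b$ is solvable. So the existence of the first iterate already contains the existence part of the inverse function theorem.

## 4 Extension to the Proper Newton Method

Now we replace $H_0$ in step $k$ by $H_k=Dh(\gamma(x_k))$, both in (2.2) and in the definition of $g$. The tolerances in (2.3) are then the norms of $y_0$ and of the residuals

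$$y_{k+1}=f(x_{k+1})-f(x_k)-H_k(\gamma(x_{k+1})-\gamma(x_k)).$$

Such an extension is outlined in [10, §5.2], after a possible change of the constants. With the present tolerances, no change is needed.

**Corollary 1** *In the setting of §2.1, assume (i) of Thm. 1 and (3.5), with $\beta$ and $\theta$ defined as in (ii). Then the proper Newton method with rule (2.3) can always be continued. Each resulting sequence satisfies (2.4) and converges superlinearly to a zero $x^*$ of $\Gamma$.*

*Proof* Put $g_p=Dh(\gamma(p))\gamma-f$ for $p\in\Omega$. Conditions (a) and (b) follow as in the proof of Thm. 1, now with $H=Dh(\gamma(p))$ in Lemma 1. So Prop. 1 gives everything except the rate.

Let $\omega_k$ be the supremum of $\|H_k-Dh(\gamma(x))\|$ over the segment $[x_k,x_{k+1}]$. By continuity of $Dh\circ\gamma$ at $x^*$, we have $\varepsilon_k:=2KL_\gamma\omega_k\to0$. Using (3.2) and Lemma 1 on this segment, we obtain

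$$\|x_{k+1}-x^*\|\le2K\|y_{k+1}\|\le\varepsilon_k\|x_{k+1}-x_k\|\le\varepsilon_k\big(\|x_{k+1}-x^*\|+\|x_k-x^*\|\big).$$

Thus $\|x_{k+1}-x^*\|\le\varepsilon_k(1-\varepsilon_k)^{-1}\|x_k-x^*\|$ for large $k$. ∎

## 5 A Supplement on Generalized Newton Maps

In this section, $f:X\to Y$ is arbitrary, $M$ has nonempty values and $0\in\Gamma(\bar x)$. Let mappings $Gf(x):X\rightrightarrows Y$ with nonempty values and $Gf(x)(0)=\{0\}$ be given, and put

$$\Sigma(x',x)=f(x)+Gf(x)(x'-x)+M(x'),\qquad\phi(x)=\operatorname{dist}(0,\Gamma(x)).$$

By [10, Def. 5], $\Sigma$ is a *generalized Newton map* at $\bar x$ if there are $c>0$ and an $o$-type function such that, for all $x$ near $\bar x$ and all $u\in X$,

$$\begin{aligned}
&\text{(CI)}&&\|v\|\ge c\|u\|\quad\forall v\in f(\bar x)+Gf(x)(u)+M(\bar x+u),\\
&\text{(CA)}&&f(x)+Gf(x)(u)\subset f(\bar x)+Gf(x)(x-\bar x+u)+o(x-\bar x)B.
\end{aligned}$$

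We may take $o\ge0$ and $o(0)=0$, since no error term is needed in (CA) at $x=\bar x$. For $\eta>0$, an inexact step from $x$ consists in finding $x'$ with

$$\Sigma(x',x)\cap\eta\,\phi(x)B\ne\emptyset. \tag{5.1}$$

**Proposition 2** *Let $\Sigma$ be a generalized Newton map at the zero $\bar x$. Then, for $x$ near $\bar x$,*

$$c\|x'-\bar x\|\le\|y\|+o(x-\bar x)\qquad\forall x'\in X,\ y\in\Sigma(x',x), \tag{5.2}$$

*and $\phi(x)\ge\frac12c\|x-\bar x\|$. Suppose in addition that $\phi(x)\le L_2\|x-\bar x\|$ near $\bar x$ for some $L_2>0$, and let $0<q<1$ and $0<\eta\le cq/(2L_2)$. Then, for $x$ near $\bar x$, problem (5.1) is solvable and all its solutions satisfy $\|x'-\bar x\|\le q\|x-\bar x\|$.*

*Proof* Estimate (5.2) is obtained as in [10]: apply (CA) with $u=x'-x$, add $M(x')$, and apply (CI) with $u=x'-\bar x$.

Since $\Sigma(x,x)=\Gamma(x)$, the choice $x'=x$ in (5.2) gives $c\|x-\bar x\|\le\phi(x)+o(x-\bar x)$. This yields the lower bound for $\phi$.

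Now let $x$ be so close to $\bar x$ that also $o(x-\bar x)\le\frac12c\min\{q,\eta\}\|x-\bar x\|$. Pick $v\in Gf(x)(\bar x-x)$. Because $-f(\bar x)\in M(\bar x)$, the point $y=f(x)+v-f(\bar x)$ belongs to $\Sigma(\bar x,x)$. By (CA) with $u=\bar x-x$, we have $\|y\|\le o(x-\bar x)\le\eta\phi(x)$. So $\bar x$ solves (5.1). Finally, by (5.2), every solution $x'$ of (5.1) fulfills

$$c\|x'-\bar x\|\le\eta L_2\|x-\bar x\|+\tfrac12cq\|x-\bar x\|\le cq\|x-\bar x\|.\qquad∎$$

Prop. 2 contains [10, Props. 4–7], the first of them being the case $y=0$ of (5.2). It does not need the extra hypotheses used there, namely $\Gamma(\bar x)=\{0\}$, oddness of $Gf(x)$ or $M\equiv\{0\}$, and a pointwise Lipschitz condition for $f$. Moreover, it gives the convergence estimate for *all* solutions of (5.1), whereas [10, Prop. 7] asserts it for *some*.
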